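\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sm}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Characterization of\\ False-name-proofness with Bid Withdrawal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Guo and Conitzer's characterization of the allocation rules that can be made {\em false-name-proof with withdrawal (FNPW)}: they are the rules satisfying weak-monotonicity, sub-additivity, and withdrawal-monotonicity. The setting is theirs, namely deterministic, symmetric combinatorial auctions with arbitrary monotone valuations, consumer sovereignty, and nonnegative, individually rational payments. The proof uses no earlier characterization theorem. We impose the last two conditions on all bundles. This agrees with the original wording when every bundle can be won exactly, as the original proof tacitly assumes. Without that assumption, the original wording is too weak.
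\end{abstract}

\section{Introduction}

In an Internet auction, one person can bid from several accounts. Yokoo {\em et al.}~\cite{YSM} call a mechanism {\em false-name-proof (FNP)} if doing so is never better than placing one truthful bid. Accounts are also easy to abandon, so a bidder may pay for only some of her winning bids. Guo and Conitzer~\cite{GC} call a mechanism {\em false-name-proof with withdrawal (FNPW)} if this does not help either. Their central characterization says which allocation rules admit FNPW payments. The following variant of their opening example shows how an allocation rule can exclude all such payments.

\begin{example}
Two items are allocated efficiently. An agent values item $1$ at $6$, and her only rival bids $10$ on $\{1,2\}$. If she is truthful, she loses. Suppose that she instead bids $2$ on item $1$ from one account and $9$ on item $2$ from another. Both accounts win, and individual rationality caps the charge to the first at $2$. By abandoning the second, she obtains utility at least $4$.
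\end{example}

The example compares two bounds. A losing type bounds the price of a bundle from below, and a winning type bounds it from above. Our proof rests on a direct argument that, for a weakly monotone rule and fixed rival bids, the best lower and upper bounds coincide and serve as truthful prices. The other two conditions in the characterization then become inequalities between these prices.

\section{Related Research and Contributions}

Yokoo~\cite{Yokoo} represented strategy-proof mechanisms by bundle prices and determined which prices are FNP. Todo {\em et al.}~\cite{Todo} described FNP allocation rules by weak-monotonicity and sub-additivity. Guo and Conitzer~\cite[Theorems 1 and 2]{GC} obtained the FNPW analogues. Their theorem on payments follows quickly from the definitions. Their theorem on allocations is our subject. Its proof invokes both \cite{Yokoo} and \cite{Todo}, and the latter builds on the theorem that weakly monotone rules admit truthful payments.

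That last theorem is due to Lavi {\em et al.}~\cite{LMN} and Bikhchandani {\em et al.}~\cite{Bikh}, who define a threshold for each pair of outcomes and prove that the thresholds are consistent. Saks and Yu~\cite{SY} extended it to convex domains with finitely many outcomes; see \cite{AK,ABHM,FK} for later proofs. These results cover more domains than we need.

Our contribution is the proof of Proposition~\ref{prop:prices}, which replaces this machinery in the auction domain. Its main step compares a given type with a single losing type. No pairwise thresholds, cycles, or geometry are needed. Table~\ref{tab} compares the two routes to the characterization.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Step & In \cite{GC} & Here\\
\hline
Bundle prices & cited from \cite{Yokoo} & formula (\ref{eq:chi})\\
Truthful payments exist & \cite{Bikh}, through \cite{Todo} & Proposition~\ref{prop:prices}\\
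Splitting a bid does not help & cited from \cite{Todo} & one substitution\\
Added bids do not lower prices & three auxiliary types & one supremum and infimum\\
\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Charging a critical value is standard~\cite{LOS,MR}. The comparison of losing and winning values underlies the conditions of \cite{Todo,GC}. Modifying a type so that weak-monotonicity controls its outcome is a technique of \cite{LMN,Bikh}. Our proof of Theorem~\ref{th:pay} is that of \cite{GC} in condensed form. We do not revisit the results of \cite{GC} on efficiency or on particular mechanisms.

\section{Formalization}

We work in the model of \cite{GC}, identifying each type with its valuation.

\begin{itemize}
\item $G$ is the finite set of items.
\item A {\em type} is a real function $\theta$ on the subsets of $G$ with $\theta(\emptyset)=0$ and $\theta(S)\le\theta(T)$ for $S\subseteq T$. Every such function is allowed. Utility is value minus payment.
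\item For $c\ge0$ and $S\ne\emptyset$, the {\em single-minded} type $\sm{S}{c}$ has value $c$ on supersets of $S$ and $0$ elsewhere. We let $\sm{\emptyset}{c}$ be the zero type.
\item $O$ is the finite multiset of the other agents' bids. We write $+$ for adding bids to a multiset.
\item An agent who bids $\theta$ against $O$ receives the bundle $X(\theta,O)$ and pays $P(\theta,O)$.
\end{itemize}

As in \cite{GC}, all allocation rules $X$ are deterministic, give no item to two agents, and treat agents and items symmetrically apart from ties. They also satisfy {\em consumer sovereignty}: for all $O$ and $S$, some $\theta$ has $X(\theta,O)\supseteq S$. A mechanism $(X,P)$ is {\em feasible} if it is likewise symmetric and, for all $\theta,\theta',O$, it is

\begin{itemize}
\item {\em strategy-proof:} $\theta(X(\theta,O))-P(\theta,O)\ge\theta(X(\theta',O))-P(\theta',O)$;
\item {\em pay-only and individually rational:} $0\le P(\theta,O)\le\theta(X(\theta,O))$.
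\end{itemize}

A {\em manipulation} against $O$ consists of kept bids $\theta_1,\dots,\theta_k$ and a finite multiset $W$ of withdrawn bids. For any manipulation, we write
\[
O_l=O+\sum_{t\ne l}\theta_t,\qquad B_l=X(\theta_l,O_l+W),\qquad B=\bigcup_{l=1}^k B_l .
\]

\begin{definition} {\bf FNPW~\cite{GC}.}
For every type $\theta$, every $O$, and every manipulation against $O$,
\[
\theta(X(\theta,O))-P(\theta,O)\ \ge\ \theta(B)-\sum_l P(\theta_l,O_l+W).
\]
\end{definition}

The rule $X$ is {\em FNPW-implementable} if $(X,P)$ is feasible and FNPW for some $P$.

\section{Characterization of FNPW mechanisms}

We first extract prices from the allocation rule, and then state the two characterizations. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{From allocations to prices}

\begin{definition} {\bf Weak-monotonicity~\cite{Bikh}.}
For all $\theta,\theta',O$,
\[
\theta(X(\theta,O))+\theta'(X(\theta',O))\ \ge\ \theta(X(\theta',O))+\theta'(X(\theta,O)).
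\]
\end{definition}

We say that a type $\lambda$ {\em loses against} $O$ if $\lambda(X(\lambda,O))=0$. Define
\begin{equation}\label{eq:chi}
\chi(S,O)=\inf\{\theta(X(\theta,O)) : X(\theta,O)\supseteq S\}.
\end{equation}
This is finite by consumer sovereignty. It is nondecreasing in $S$, and the zero type shows that $\chi(\emptyset,O)=0$. We call any function with these three properties a {\em price function}.

\begin{proposition}\label{prop:prices}
If $X$ is weakly monotone, then for every $O$:
\begin{itemize}
\item[(a)] $\chi(S,O)=\sup\{\lambda(S):\lambda\text{ loses against }O\}$ for every bundle $S$;
\item[(b)] $X(\theta,O)$ maximizes $\theta(S)-\chi(S,O)$ over $S\subseteq G$, for every type $\theta$.
\end{itemize}
\end{proposition}

\subsection{Characterizing FNPW payments}

A mechanism is {\em price-oriented and rationing-free (PORF)}~\cite{Yokoo} with price function $\pi$ if $X(\theta,O)$ always maximizes $\theta(S)-\pi(S,O)$ and $P(\theta,O)=\pi(X(\theta,O),O)$. Such a mechanism is strategy-proof, since an agent's bid does not affect her prices. It is pay-only since $\pi\ge0$, and individually rational since $\emptyset$ is free.

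\begin{definition} {\bf No superadditive price increase with withdrawal (NSAW)~\cite{GC}.}
For every $O$ and every manipulation against $O$,
\[
\pi(B,O)\le\sum_l\pi(B_l,O_l+W).
\]
\end{definition}

\begin{theorem}[Guo and Conitzer]\label{th:pay}
A PORF mechanism is FNPW exactly when its price function satisfies NSAW.
\end{theorem}

\subsection{Characterizing FNPW allocations}

\begin{definition}\label{def:sa} {\bf Sub-additivity~\cite{Todo}.}
Take any $O$, any $\lambda$ that loses against $O$, and any manipulation against $O$ with $W=\emptyset$. If types $\theta'_1,\dots,\theta'_k$ satisfy
\[
X(\theta'_l,O_l)\supseteq B_l\quad\text{and}\quad\theta'_l(X(\theta'_l,O_l))=\theta'_l(B_l)\qquad\text{for all }l,
\]
then $\lambda(B)\le\sum_l\theta'_l(B_l)$.
\end{definition}

\begin{definition}\label{def:wm} {\bf Withdrawal-monotonicity~\cite{GC}.}
Take any $O$, any $\lambda$ that loses against $O$, and any types $\theta,a$. Then $B=X(\theta,O+a)$ satisfies $\lambda(B)\le\theta(B)$.
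\end{definition}

\begin{theorem}[Guo and Conitzer, with the conditions imposed on all bundles]\label{th:main}
Weak-monotonicity, sub-additivity, and withdrawal-monotonicity are together necessary and sufficient for $X$ to be FNPW-implementable.
\end{theorem}

Definitions~\ref{def:sa} and~\ref{def:wm} differ from the wording of \cite{GC} in one respect. There, $B$ is written as $X(\theta_0,O)$ for a further type $\theta_0$, so the inequalities are required only if some bid wins exactly $B$ against $O$. Call these the {\em restricted} conditions. Their necessity is immediate from Theorem~\ref{th:main}.

For sufficiency, the proof in \cite{GC} assumes that a high single-minded bid on $S$ receives exactly $S$. When every nonempty bundle can be won exactly, the restricted conditions are the same as ours, because both inequalities are trivial for $B=\emptyset$. Theorem~\ref{th:main} is then literally Theorem~2 of \cite{GC}. If only a superset is guaranteed, Theorem~\ref{th:main} still holds, but the restriction has to be dropped:

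\begin{proposition}\label{prop:example}
With two items, there is a weakly monotone allocation rule that satisfies both restricted conditions and is not FNPW-implementable.
\end{proposition}

\section{Conclusion}

When all monotone valuations are allowed and consumer sovereignty holds, a weakly monotone rule has truthful prices that are both an infimum over winning types and a supremum over losing types. We proved this directly, and the characterization of FNPW allocation rules followed by passing to these extrema in its conditions.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:prices}]
We fix $O$ and omit it from the notation.

(a) If $\lambda$ loses and $X(\theta)\supseteq S$, then weak-monotonicity gives
\[
\lambda(S)\le\lambda(X(\theta))\le\theta(X(\theta))-\theta(X(\lambda))\le\theta(X(\theta)).
\]
Hence $\lambda(S)\le\chi(S)$. Conversely, the zero type loses. So does $\sm{S}{c}$ whenever $0<c<\chi(S)$, since by (\ref{eq:chi}) it cannot receive a superset of $S$.

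(b) Let $A=X(\theta)$ and $u=\theta(A)-\chi(A)$. By (\ref{eq:chi}), $u\ge0$. Given $\epsilon>0$, put $c=\max\{\chi(A)-\epsilon,0\}$ and
\[
\lambda(T)=\max\{\theta(T)-u-2\epsilon,\ \sm{A}{c}(T)\}.
\]
This function is nondecreasing and vanishes at $\emptyset$, so it is a type. We show that it loses. Let $C=X(\lambda)$. Since $\lambda(A)\ge\chi(A)-\epsilon$, weak-monotonicity gives
\[
\lambda(C)\ \ge\ \theta(C)+\lambda(A)-\theta(A)\ \ge\ \theta(C)-u-\epsilon .
\]
Thus $\lambda(C)$ exceeds the first term of the maximum, and must equal the second. If it were positive, we would have $C\supseteq A$ and $\lambda(C)=\chi(A)-\epsilon$, contrary to (\ref{eq:chi}). So $\lambda$ loses, and by (a), every bundle $S$ satisfies
\[
\chi(S)\ge\lambda(S)\ge\theta(S)-u-2\epsilon .
\]
Letting $\epsilon\to0$ gives $\theta(S)-\chi(S)\le u=\theta(A)-\chi(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pay}]
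Fix a manipulation against $O$. It gives type $\theta$ the utility $\theta(B)-\sum_l\pi(B_l,O_l+W)$. Truthful bidding gives at least $\theta(B)-\pi(B,O)$, and exactly this amount (namely $0$) when $\theta=\sm{B}{\pi(B,O)}$. So the manipulation benefits no type if and only if it satisfies the NSAW inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
{\em Necessity.} Let $(X,P)$ be feasible and FNPW. Adding the strategy-proofness inequalities for $(\theta,\theta')$ and $(\theta',\theta)$ gives weak-monotonicity. A type $\lambda$ that loses against $O$ has truthful utility $0$, so every manipulation against $O$ satisfies
\begin{equation}\label{eq:loser}
\lambda(B)\le\sum_l P(\theta_l,O_l+W).
\end{equation}
For $k=1$ and $W=\{a\}$, the right side is at most $\theta_1(B)$ by individual rationality. This is withdrawal-monotonicity. For $W=\emptyset$, let the $\theta'_l$ be as in Definition~\ref{def:sa}. Type $\theta_l$ could obtain a superset of $B_l$ by bidding $\theta'_l$, so strategy-proofness and individual rationality give
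\[
P(\theta_l,O_l)\le P(\theta'_l,O_l)\le\theta'_l(B_l).
\]
Substituting into (\ref{eq:loser}) gives sub-additivity.

{\em Sufficiency.} Assume the three conditions, and charge $P(\theta,O)=\chi(X(\theta,O),O)$. By Proposition~\ref{prop:prices}(b), this mechanism is PORF. The prices (\ref{eq:chi}) inherit the symmetry of $X$,\footnote{Tie-breaking does not affect these prices. Fix $O$, and let two weakly monotone rules, such as $X$ and a relabeling of $X$, agree apart from ties. We use only that they agree on a dense set of types. Let $\chi,\chi'$ be their prices and let $S\ne\emptyset$. Choose $\theta$ in the dense set, differing from $\sm{S}{\chi(S)+2\epsilon}$ by less than $\epsilon$ on every bundle. By Proposition~\ref{prop:prices}(b), $\theta$ receives a superset of $S$, so $\chi'(S)\le\chi(S)+3\epsilon$. Letting $\epsilon\to0$ and exchanging the rules gives $\chi'=\chi$.} so the mechanism is feasible. By Theorem~\ref{th:pay}, it remains to check NSAW.

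If $\lambda$ loses against $O$ and $C=X(\theta,O+a)\supseteq S$, then withdrawal-monotonicity gives $\lambda(S)\le\lambda(C)\le\theta(C)$. Take the supremum over $\lambda$, using Proposition~\ref{prop:prices}(a), and the infimum over $\theta$. This yields
\begin{equation}\label{eq:pia}
\chi(S,O)\le\chi(S,O+a).
\end{equation}

Next, take a manipulation with $W=\emptyset$, and let $\theta'_l=\sm{B_l}{\chi(B_l,O_l)+\epsilon}$ with $\epsilon>0$. By Proposition~\ref{prop:prices}(b), $\theta'_l$ receives a superset of $B_l$ against $O_l$, and it values all such supersets equally. Sub-additivity therefore gives $\lambda(B)\le\sum_l\chi(B_l,O_l)+k\epsilon$ for every $\lambda$ that loses against $O$. Taking the supremum over $\lambda$ and letting $\epsilon\to0$ yields
\begin{equation}\label{eq:nsa}
\chi(B,O)\le\sum_l\chi(B_l,O_l).
\end{equation}

For an arbitrary manipulation, apply (\ref{eq:pia}) once for each withdrawn bid, and then (\ref{eq:nsa}) with $O+W$ in place of $O$:
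\[
\chi(B,O)\le\chi(B,O+W)\le\sum_l\chi(B_l,O_l+W).
\]
This is NSAW.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $G=\{1,2\}$ and $M(O)=\max_{a\in O}a(G)$, with $M(\emptyset)=0$. Offer only $\emptyset$ and $G$ when $|O|\le1$, and offer all four bundles otherwise. Let $X(\theta,O)$ maximize $\theta(S)-|S|M(O)$ among the offered bundles, choosing $\emptyset$ whenever it is optimal.

An agent who receives an item has $\theta(G)>M(O)$, so at most one agent does. A high single-minded bid on $G$ wins $G$, so consumer sovereignty holds. The rule is symmetric apart from ties. Adding the optimality inequalities of two types gives weak-monotonicity.

In either restricted condition, $B$ is offered against $O$, so the losing type has $\lambda(B)\le|B|M(O)$. On the other hand, a type that receives a bundle $C$ against a multiset containing $O$ values $C$ at $|C|M(O)$ or more. In Definition~\ref{def:wm}, this gives $\theta(B)\ge|B|M(O)$. In Definition~\ref{def:sa}, it gives $\sum_l\theta'_l(B_l)\ge\sum_l|B_l|M(O)\ge|B|M(O)$. So both restricted conditions hold.

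Finally, let $O=\{\sm{G}{3}\}$. An agent of type $\sm{\{1\}}{5}$ receives nothing if she is truthful. If she bids $\sm{\{1\}}{4}$ and adds a zero bid that she later withdraws, she receives item $1$. Any feasible payment rule charges her at most $4$, so the manipulation is profitable.
\end{proof}

\end{document}
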